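\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}
\begin{frontmatter}

\title{The Finite-Sample Price of Data Fusion Under a Common Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A normal sample is to be combined with $m$ independent observations that are known only to share its median. The price of an estimator is the largest relative amount by which its mean squared error can exceed that of the normal sample mean. We show that every improvement has a positive price, whatever the sample sizes. At price $\ep\to0$, the largest gain at any given distribution is $\ep^{2^{-(m+1)}+o(1)}$, so each auxiliary observation contributes one square root. For every $\eta>0$ we construct an estimator that attains the semi-parametric efficiency bound and has price at most $\exp\{-2^{(1-\eta)m}\}$ for large $m$. The normal variance is unknown, and the normal sample may stay as small as four. The price bound holds for arbitrary auxiliary distributions with the common median, identical or not. No efficient estimator can replace $(1-\eta)m$ by $m-o(m)$.
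\end{abstract}

\begin{keyword}
Data fusion; Admissibility; Common median; Semi-parametric efficiency; Multiple samples
\end{keyword}
\end{frontmatter}

\section{Introduction}

A small, carefully controlled study is often accompanied by cheaper measurements of the same quantity. These may be correctly centered and otherwise poorly understood. Before using them, an investigator would like two assurances. The combined estimator should extract all their information when they are good. It should also be no worse than the maximum likelihood estimator (MLE) from the primary study when they are bad.

Wang, Wu, Fu and Wang (2012) formulated this problem with a parametric first sample and an unspecified second population having the same median. They multiplied the parametric likelihood by an empirical likelihood (Owen, 1988; Qin and Lawless, 1994; see also Qin, 2000) and studied the large-sample behavior of the maximizer, which they called the RSPELE. In their simulations the first sample is normal with estimated variance. The RSPELE usually beats the MLE there, but its mean squared error ratio rises above one when the second sample is small and diffuse. We ask how much of this loss is unavoidable.

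A thought experiment suggests an answer. Let the second population consist of two tight clusters, one on each side of the median. With probability $2^{1-m}$ all $m$ observations come from one cluster, and they then look like precise measurements of the wrong value. One might conclude that an efficient method must accept a worst-case loss of order at least $2^{-m}$. We show that some loss is indeed unavoidable, but that it can be made doubly exponentially small in $m$.

The closest finite-sample results concern two normal populations. Following Graybill and Deal (1959), Brown and Cohen (1974) showed that the first sample mean can be uniformly improved once the sample sizes are at least two and three; see also Bhattacharya (1980). Cohen (1976) gave sufficient conditions for other location families. For unspecified distributions there is an asymptotic efficiency theory of data fusion (Li and Luedtke, 2023; Hu, Wang, Li and Miao, 2022), and Chen (2026) studies efficiency gains when the target sample is tiny. A separate literature trades maximum risk against gain when the auxiliary information may be biased (Hodges and Lehmann, 1952; Efron and Morris, 1971; Bickel, 1983; Armstrong, Kline and Sun, 2024). We know of no earlier result that determines this trade-off under a common median, or that decides whether the MLE is admissible there.

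Our main device is a ladder of corrections to the MLE. The $k$th correction acts only when at least $k$ auxiliary observations are near the MLE. The median constraint makes it reduce the risk in proportion to the probability that $k+1$ are near. Each correction therefore pays for the next one, and only the lowest is unpaid. The lower bounds reverse this chain, using the methods of Blyth (1951) and Hodges and Lehmann (1951). A similar iteration of square roots occurs in the error bounds of Sturm (2000) for linear matrix inequalities.

Section 2 gives the model, the estimators and the theorems. Section 3 contains some explicit calculations, and Section 4 discusses the scope of the results.

\section{Methodology}

Let $x_1,\ldots,x_n,y_1,\ldots,y_m$ be independent, with $n\ge2$, $m\ge1$ and
\begin{equation}\label{model}
x_i\sim N(\theta,\sigma^2),\qquad y_j\sim H_j,\qquad H_j(\theta)=1/2 .
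\end{equation}
Nothing else is assumed about the distribution functions $H_j$. The last condition is the median estimating equation of Wang et al.\ (2012). Write $X$ for the MLE $\bar x$ and $\tau^2=\sigma^2/n$ for its variance. For an estimator $\delta$, possibly randomized, let
\[
R(\delta)=E(\delta-\theta)^2/\tau^2 .
\]
We call $1-R(\delta)$ the \emph{gain}. The \emph{price} is
\[
\Pi(\delta)=\sup_{\theta,\sigma,H_1,\ldots,H_m}\{R(\delta)-1\},
\]
where the supremum is over the whole model (\ref{model}). Let $\Pi_\sigma(\delta)\le\Pi(\delta)$ be the same supremum with $\sigma$ fixed and $H_1=\cdots=H_m$. We prove lower bounds for $\Pi_\sigma$ and upper bounds for $\Pi$. The results thus hold whether or not $\sigma$ is known, and for one auxiliary population or many. The proofs are collected in the Appendix.

Theorem \ref{lower} shows that the uniform improvement of Brown and Cohen has no counterpart here, for any $m$.

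\begin{thm}\label{lower}
Suppose that $\Pi_\sigma(\delta)\le\ep$, where $0<\ep\le1$. For every $\theta$ and every common distribution $H$ with $H(\theta)=1/2$,
\[
\{E(\delta-X)^2\}^{1/2}\le450\,m^2\,\tau\,\ep^{2^{-(m+2)}} .
\]
Hence the MLE is admissible. An estimator with gain $\gamma>0$ at some $(\theta,\sigma,H)$ satisfies
\[
\Pi_\sigma(\delta)\ge\Big(\frac{\gamma}{900m^2}\Big)^{2^{m+2}} .
\]
\end{thm}

We next construct the ladder. Put
\[
s^2=\frac1{n(n+1)}\sum_{i=1}^n(x_i-X)^2 ,
\]
and let $\sgn(u)$ be $1$ for $u>0$ and $-1$ otherwise. The \emph{reference points} are $y_1,\ldots,y_m$, optionally together with one fixed number $y_0$. Let $N(c,\rho)$ count the reference points in $[c-\rho,c+\rho]$, and let $N_j(c,\rho)$ be the count with $y_j$ left out. Define
\begin{align*}
T_0(\rho)&=\sum_i\max\{-\rho,\min(\rho,y_i-X)\},\\
T_k(\rho)&=\sum_{j=1}^m\int\sgn(y_j-c)\Big(1-\frac{|X-c|}{4\rho}\Big)_+\one\{N_j(c,4\rho)\ge k\}\,dc,\quad k\ge1 .
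\end{align*}
The first sum runs over all reference points. Its terms are limited translation rules in the sense of Efron and Morris (1971).

Choose $r\ge1$, $0<t\le1$, and a positive integer $K$ not exceeding the number of reference points. For $0\le k\le K$ let $r_k=16^{K-k}r/8$ and $t_k=t^{2^{K-k}}$. The ladder correction is
\begin{equation}\label{G}
G=\sum_{k=0}^{K-1}\gamma_kT_k(r_ks),\qquad \gamma_k=\frac{c_0\,t_{k+1}}{m^4r_k^3},
\end{equation}
where $c_0$ is an absolute constant specified in the Appendix.

\begin{thm}\label{ladder}
We have $|G|\le s$. There is an absolute constant $c_1>0$ such that, for all $n\ge2$ and $m\ge1$ and throughout the model (\ref{model}),
\[
R(X+G)\le1+t^{2^K}-\frac{c_1t}{m^5r^4}\,w,
\]
where
\[
w=E\big[(1+s^2/\tau^2)\,\one\{N(X,r\max(s,\tau))\ge K\}\big]>0 .
\]
\end{thm}

The gain is linear in $t$, while the price is at most $t^{2^K}$. The next theorem shows that this exponent is exactly right.

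\begin{thm}\label{exponent}
Fix $n\ge2$, $m\ge1$ and $(\theta_0,\sigma,H)$ with $H(\theta_0)=1/2$. Let $\Gamma(\ep)$ be the supremum of the gain at this point over all estimators with $\Pi(\delta)\le\ep$. Then
\[
\lim_{\ep\downarrow0}\frac{\log\Gamma(\ep)}{\log\ep}=2^{-(m+1)} .
\]
The same holds with $\Pi_\sigma$ in place of $\Pi$.
\end{thm}

The guaranteed gain of the ladder is small, but it is enough to cover the losses of a fully efficient estimator. Call $H$ \emph{regular} if it has a density $h$ near $\theta$ that is continuous and positive at $\theta$. An observation from such an $H$ carries information $4h(\theta)^2$ about its median. The semi-parametric efficiency bound is therefore
\[
V=\{n/\sigma^2+4m\,h(\theta)^2\}^{-1}.
\]
This is also the variance given by the formula in Theorem 2 of Wang et al.\ (2012), with the mean derivative of the median equation read as $h(\theta)$.

We combine $X$ with the sample median $M=y_{(\lceil m/2\rceil)}$ using weights of Graybill--Deal type. As in Bickel (1982), a vanishing fraction of the data is used to estimate nuisance quantities. Fix $0<\eta<1$ and let $\alpha=m^{-0.1}$ and $d=\lceil m^{1/4}\rceil$. Put each $y_j$ in a \emph{pilot sample} independently with probability $\alpha$. Let $p_1\le\cdots\le p_{m'}$ be the pilot values and $I_1<\cdots<I_{m'}$ their ranks in the full sample, with ties broken by index. Let $\mathcal E$ be the observable event that
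\begin{equation}\label{balance}
|m'/\alpha-m|\le m^{0.57},\quad |I_i-i/\alpha|\le m^{0.57},\quad |I_{i+d}-I_i-d/\alpha|\le m^{0.3}
\end{equation}
for all $i$ for which these expressions are defined. With $\mu=\lceil m'/2\rceil$ and $i_0=\lceil\eta m'/8\rceil$, set
\[
\Delta=\max_{-d\le j<d}\{p_{\mu+(j+1)d}-p_{\mu+jd}\},\quad
\hat v=m\Big(\frac{\alpha\Delta}{2d}\Big)^2,\quad
b=p_{m'-i_0}-p_{i_0}.
\]
Here $\hat v$ estimates the variance of $M$, and $b$ measures the spread of the second sample. If an index is out of range, set $\hat v=b=0$. For large $m$ this does not happen on $\mathcal E$. Define
\[
\omega=e^{-b/(ms)}\frac{s^2}{s^2+\hat v},\qquad
F=\omega\,(M-X)\,\one\{\mathcal E,\ b\le m^2s,\ |M-X|\le m^3s\}.
\]
Let $\bar F$ be the average of $F$ over the choice of pilot, given the data. Let $G$ be the ladder (\ref{G}) without $y_0$, with $K=\lceil(1-\eta)m\rceil$, $t=1/e$ and $r=4m^4$. Our estimator is
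\[
\hat\theta=X+(1-1/m)\bar F+G/m .
\]
It is non-randomized, and it is location and scale equivariant. Theorem \ref{main} is our main result.

\begin{thm}\label{main}
Fix $0<\eta<1$.
\begin{description}
\item[(a)] There is $m_0(\eta)$ such that, for all $m\ge m_0(\eta)$ and all $n\ge2$,
\[
\Pi(\hat\theta)\le\exp\{-2^{(1-\eta)m}\}.
\]
\item[(b)] Fix $\theta$, $\sigma$ and a regular common distribution $H$. As $m\to\infty$, along any sequence $n=n_m\ge4$,
\[
E(\hat\theta-\theta)^2/V\to1,\qquad (\hat\theta-\theta)/\sqrt V\stackrel{d}{\longrightarrow}N(0,1).
\]
\item[(c)] Let $\delta_m$ be estimators for sample sizes $(n_m,m)$ with $\Pi_\sigma(\delta_m)\le\exp\{-2^{(1-\eta_m)m}\}$, where $\eta_m\to0$. Then $\limsup_mR(\delta_m)\ge1$ at some fixed $\theta$ and regular $H$. In particular, if $n_m/m$ is bounded, $\delta_m$ does not satisfy (b).
\end{description}
\end{thm}

\section{Numerical Illustrations}

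The statements in this section are direct calculations. We report no simulations.

\subsection{Empirical Likelihood}

The median constraint of the RSPELE can be met only between the smallest and largest $y_j$. Let $y_j=\theta+a e_j$ with standard normal $e_j$. With probability $P(e_1>1)^m$, every feasible value exceeds $\theta+a$. Letting $a\to\infty$ shows that the RSPELE has infinite price for every $m$. Thus the ratios $1.017$ and $1.028$ in Table 1 of Wang et al.\ (2012) are far from the worst case.

\subsection{The Ladder}

The first square root can be seen with $m=1$ and known $\sigma$. If $\phi$ is the standard normal density, then
\[
R\{X+t\tau\sgn(y_1-X)\}=1+t^2-4t\,E\phi\{(y_1-\theta)/\tau\}.
\]
The price is $t^2$ and the gain is of order $t$. Iteration lowers the price very quickly. Take $K=m$ and $t=1/2$ in Theorem \ref{ladder}. At the sizes $m=10$, $20$ and $30$ used by Wang et al., the price is below $10^{-308}$, $10^{-315{,}000}$ and $10^{-323{,}000{,}000}$. The coefficient of $w$ in the gain decreases only like $m^{-5}$.

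\section{Discussions}

The two assurances sought in the Introduction cannot both hold exactly. They can both hold up to a relative error of $\exp\{-2^{(1-\eta)m}\}$, for any fixed $\eta>0$ but not for $\eta\to0$. The obstruction does not come from discrete distributions. In Theorem \ref{lower}, if $H$ has a smooth positive density, the proof needs the price bound only over such densities: it suffices to choose $H_+$ and $H_-$ in the Appendix with smooth densities.

Our results assume a normal first sample and an exactly common median. The constructions establish what is attainable and are not tuned for practice; $c_1$ is very small and the $m_0(\eta)$ supplied by the proof is very large. We leave open practical versions, other parametric families, and the corresponding question for confidence intervals.

\section*{Appendix: Proofs}

We take $\tau=1$ by rescaling, except where stated otherwise. For a correction $g$, write
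\[
D(g)=R(X+g)-1=E\{g^2+2(X-\theta)g\}.
\]

\subsection*{Proof of Theorem \ref{lower}}

Put $g=\delta-X$ and $L=4\ep^{-1/2}$. The residuals $x_i-X$ and any randomization are independent of $X$, and their law is free of $\theta$. They are included in all expectations.

Let $H$ be any distribution. Let $H_+$ and $H_-$ be any distributions on $(L,\infty)$ and $(-\infty,-L)$. For $0\le k\le m$, let $E_{\theta,k}$ refer to the following experiment. We draw $X\sim N(\theta,1)$, and draw a uniformly chosen set of $k$ of the $y_j$ from $H$. Each remaining $y_j$ is drawn from $H_{\xi_j}$, where the $\xi_j$ are independent fair signs. The law of the $y_j$ does not depend on $\theta$. Define
\[
e_k(\theta)=E_{\theta,k}g^2,\quad \pi(\theta)=(1-|\theta|/L)_+^2,\quad
a_k=\int_{-L}^L\pi e_k\,d\theta,\quad z_k=\ep^{2^{-(k+2)}} .
\]

\begin{lem}\label{chain}
Suppose that $\Pi_\sigma(\delta)\le\ep\le1$. Then $\pi^2e_k\le5a_k$ on $[-L,L]$. Moreover $\sqrt{a_k}\le200m^2z_k$ for every $k$ with $z_k\le1/(2m)$.
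\end{lem}

\noindent\emph{Proof.} Let $u(\theta)=2H(\theta)-1$. For $|\theta|\le L$ and $0<\lambda\le1/(2m)$, the mixture
\[
\frac1{1+\lambda}\Big\{\lambda H+\frac{1+\lambda u(\theta)}2H_++\frac{1-\lambda u(\theta)}2H_-\Big\}
\]
gives mass $1/2$ to $(-\infty,\theta]$. Apply the price bound to it and use $(1+\lambda)^m\le2$. This gives
\begin{equation}\label{mix}
\sum_{k=0}^m\binom mk\lambda^kE_{\theta,k}\big[W\{g^2+2(X-\theta)g\}\big]\le2\ep,
\end{equation}
where $W=\prod_j\{1+\lambda u(\theta)\xi_j\}$ is a product over the $m-k$ signs. We have $1/2\le W\le2$ and $|\partial W/\partial u|\le2m\lambda$. Also $Eg^2\le(1+\sqrt2)^2$ under the mixture, so each $e_k$ is bounded on $[-L,L]$.

Let $l=\min(1,L-|\theta|)$, so that $l\ge\pi(\theta)$. On $[\theta-l/2,\theta+l/2]$ we have $\pi\ge\pi(\theta)/4$. Since $\phi(x-a)+\phi(x+a)\ge2e^{-a^2/2}\phi(x)$,
\[
a_k\ge\tfrac14e^{-1/8}\,l\,\pi(\theta)e_k(\theta)\ge\tfrac15\pi(\theta)^2e_k(\theta).
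\]
This is the first assertion.

With the data and signs fixed, integrate by parts in $\theta$, using $(x-\theta)\phi(x-\theta)=\partial_\theta\phi(x-\theta)$. The variation measure of $\pi W$ is at most $2|\pi'|\,d\theta+2m\lambda\pi\,du$. The measure $du$ has mass $2$, and $\int_{-L}^L\pi'^2/\pi=8/L$. For $\lambda\ge\ep^{1/4}$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Big|\int\pi E_{\theta,k}\{W(X-\theta)g\}\,d\theta\Big|
&\le2\int|\pi'|\sqrt{e_k}\,d\theta+2m\lambda\int\pi\sqrt{e_k}\,du\\
&\le(2\sqrt2\,\ep^{1/4}+4\sqrt5\,m\lambda)\sqrt{a_k}\le12m\lambda\sqrt{a_k}.
\end{align*}
Integrating (\ref{mix}) against $2\pi$, with $\int\pi=2L/3$, we obtain
\begin{equation}\label{poly}
\sum_{j=0}^m\binom mj\lambda^j\big(a_j-48m\lambda\sqrt{a_j}\big)\le11\sqrt\ep,
\qquad \ep^{1/4}\le\lambda\le\frac1{2m}.
\end{equation}

We now use induction on $k$. Put $B=200m^2$, take $\lambda=z_k$, and divide (\ref{poly}) by $\binom mk\lambda^k$. The right side becomes at most $11\lambda^2$, because $\sqrt\ep=\lambda^{2^{k+1}}\le\lambda^{k+2}$. Note that $\binom m{k\pm i}\le m^i\binom mk$.

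Each bracket in (\ref{poly}) is at least $-(24m\lambda)^2$, and $\sum_{i\ge1}(m\lambda)^i\le1$. So the terms with $j>k$ total at least $-576m^2\lambda^2$. For $j=k-i$, the induction hypothesis gives $\sqrt{a_j}\le B\lambda^{2^i}$. Since $2^i\ge2i$, the terms with $j<k$, if any, total at least
\[
-48mB\sum_{i\ge1}m^i\lambda^{1+2^i-i}\ge-48mB\lambda\sum_{i\ge1}(m\lambda)^i\ge-96m^2B\lambda^2 .
\]
Thus $x=\sqrt{a_k}/\lambda$ satisfies $x(x-48m)\le11+576m^2+96m^2B$. If $x>B$, the left side exceeds $152m^2B$, which is impossible. \hfill$\square$

\medskip
To prove the theorem, translate so that the given $\theta$ is $0$. If $z_m\le1/(2m)$, Lemma \ref{chain} gives $\sqrt{e_m(0)}\le200\sqrt5\,m^2z_m\le450m^2z_m$. Otherwise the bound follows from $Eg^2\le(1+\sqrt2)^2$. The gain is at most $2(Eg^2)^{1/2}$, which gives the lower bound on the price.

If $R(\delta)\le1$ everywhere, letting $\ep\downarrow0$ shows that $\delta=X$ almost surely for every common $H$. This extends to unequal $H_j$, whose product is absolutely continuous with respect to the $m$-fold product of their average. Hence $X$ is admissible. \hfill$\square$

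\subsection*{Proof of Theorem \ref{ladder}}

The estimator is equivariant when $y_0$ is transformed along with the data, and $y_0$ is arbitrary. We may therefore take $\theta=0$ and $\tau=1$. Then $X\sim N(0,1)$ and $s^2\sim\chi^2_\nu/(\nu+2)$, with $\nu=n-1$, are independent of each other and of the $y_j$. Let $q_k(\rho)=P\{N(X,\rho)\ge k\}$.

\begin{lem}\label{rung}
For every $k\ge0$ and $\rho>0$,
\[
|T_k(\rho)|\le4m\rho\,\one\{N(X,8\rho)\ge k\},\qquad
-E\{XT_k(\rho)\}\ge\frac{\min(\rho^2,1/\rho)}{16m}\,q_{k+1}(\rho).
\]
\end{lem}

\noindent\emph{Proof.} The first bound follows from the definitions, since the triangular kernel has integral $4\rho$. For $k=0$, Stein's identity $E\{Xf(X)\}=Ef'(X)$ gives
\[
-E\{XT_0(\rho)\}=\sum_iP(|y_i-X|\le\rho)\ge q_1(\rho).
\]

Let $k\ge1$ and $\psi(c)=E\{X(1-|X-c|/(4\rho))_+\}$. This function is odd. For $c>0$ the same identity gives
\begin{equation}\label{psi}
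4\rho\,\psi(c)=\int_0^{4\rho}\phi(c-u)(1-e^{-2cu})\,du>0 .
\end{equation}
Let $B_j(c)$ be the event that $0<y_j\le c$ or $c<y_j\le0$. The median constraint gives $-E\sgn(y_j-c)=2\sgn(c)P\{B_j(c)\}$. Since $X$, $y_j$ and $N_j(c,4\rho)$ are independent,
\begin{equation}\label{positive}
-E\{XT_k(\rho)\}=2E\sum_{j=1}^m\int|\psi(c)|\,\one\{B_j(c),\ N_j(c,4\rho)\ge k\}\,dc .
\end{equation}

Fix the $y_j$ and consider the closed set $A=\{x:N(x,\rho)\ge k+1\}$. Its Lebesgue measure is at most $2\rho(m+1)/(k+1)\le2m\rho$. If $A$ is not empty, let $a$ be a point of $A$ nearest to $0$. Then
\begin{equation}\label{near}
P(X\in A\mid y)\le2m\rho\,\phi(a).
\end{equation}
As $k+1\ge2$, some $j\ge1$ has $|y_j-a|\le\rho$. Consider $c=y_j+z\sgn(y_j)$ with $\rho\le z\le2\rho$. For these $c$ the event $B_j(c)$ holds, $N_j(c,4\rho)\ge k$, and $\rho\le|c|\le|a|+3\rho$. We claim that
\begin{equation}\label{claim}
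4\rho|\psi(c)|\ge\tfrac14\min(\rho,1)^3\phi(a).
\end{equation}
If $|c|\ge4\rho$, restrict (\ref{psi}) to $u\in[3\rho,4\rho]$, where $0\le|c|-u\le|a|$. Otherwise restrict it to $u\in[\,|c|-\min(\rho,1)/2,\,|c|\,]$. In both cases the interval has length at least $\min(\rho,1)/2$, and on it $\phi(|c|-u)\ge e^{-1/8}\phi(a)$ and $2|c|u\ge\rho^2$. Since $1-e^{-\rho^2}\ge(1-e^{-1})\min(\rho,1)^2$ and $e^{-1/8}(1-e^{-1})>1/2$, the claim follows.

These values of $c$ fill an interval of length $\rho$. By (\ref{near}) and (\ref{claim}), twice the sum in (\ref{positive}) is at least $\min(\rho,1)^3P(X\in A\mid y)/(16m\rho)$. This also holds when $A$ is empty. Taking expectations completes the proof. \hfill$\square$

\medskip
Let $\kappa=\inf_{\nu\ge1}P(1\le s\le2)$. It is positive, because each term is positive and the terms tend to $1/2$. Put $C_0=1+10/\kappa$ and $c_0=2^{-24}/C_0$.

\begin{lem}\label{scale}
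Let $q\ge0$ be bounded and nondecreasing. For $a\ge2$,
\begin{equation}\label{tail}
E[(1+s^2)q(s)\one\{s>a\}]\le2(1+a^2)e^{-9a^2/8}Eq(2s).
\end{equation}
Moreover,
\begin{equation}\label{double}
E[(1+s^2)q(\max(s,1))]\le C_0E[\min(s^2,1/s)q(2s)].
\end{equation}
\end{lem}

\noindent\emph{Proof.} The density $f$ of $s$ is proportional to $s^{\nu-1}e^{-(\nu+2)s^2/2}$. For $u\ge1$,
\[
f(2u)/f(u)=(2e^{-3u^2/2})^{\nu-1}e^{-9u^2/2}\le e^{-9u^2/2}.
\]
So the left side of (\ref{tail}) is at most $\int_{a/2}^\infty2(1+4u^2)e^{-9u^2/2}q(2u)f(u)\,du$. On $u\ge1$, the factor $2(1+4u^2)e^{-9u^2/2}$ is decreasing and at most $1/u$. This proves (\ref{tail}), and bounds the part $s>2$ of (\ref{double}) with constant $1$. The part $s\le2$ is at most $5q(2)$, while $E[\min(s^2,1/s)q(2s)]\ge\kappa q(2)/2$. \hfill$\square$

\medskip
For $0\le k\le K$ define
\[
w_k=E[(1+s^2)q_k(8r_k\max(s,1))],\qquad \ell_k=\frac{32c_0^2\,t_kw_k}{m^5r_k^4}.
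\]
By Lemma \ref{rung}, $K\le2m$ and $t_{k+1}^2=t_k$,
\[
EG^2\le2m\sum_{k<K}16m^2\gamma_k^2r_k^2w_k=\sum_{k<K}\ell_k .
\]
For $k<K$ we have $r_k=16r_{k+1}\ge2$. Apply Lemma \ref{rung} given $s$, and then (\ref{double}) with $q(s)=q_{k+1}(8r_{k+1}s)$:
\[
-2\gamma_kE\{XT_k(r_ks)\}\ge\frac{\gamma_k}{8mr_k}E[\min(s^2,1/s)q_{k+1}(r_ks)]
\ge\frac{\gamma_kw_{k+1}}{8C_0mr_k}=\ell_{k+1}.
\]
The sum telescopes to $D(G)\le\ell_0-\ell_K$. Here $\ell_0\le t^{2^K}$, since $w_0\le2$. Also $w_K=w$ and $r_K=r/8$, which gives the stated bound with $c_1=2^{17}c_0^2$. We have $w>0$ because $s$ has unbounded support. Finally, $|G|\le4ms\sum_k\gamma_kr_k\le s$. \hfill$\square$

\subsection*{Proof of Theorem \ref{exponent}}

Put $\zeta=\ep^{2^{-(m+1)}}$. Apply Theorem \ref{ladder} with $y_0=\theta_0$, $K=m+1$, $r=1$ and $t=\zeta$. The price is at most $\ep$. The gain at the given point is at least $c\zeta-\ep$, where $c>0$ does not depend on $\ep$.

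For the converse, take $\theta_0=0$, suppose that $\Pi_\sigma(\delta)\le\ep$, and use the notation of Lemma \ref{chain}. Let $\ep$ be small enough that $z_m\le1/(2m)$. Constants $C$ may depend on $m$. Since $\zeta=z_m^2=z_{m-1}$, the lemma gives $a_m\le C\zeta$ and, on $[-L/2,L/2]$,
\[
e_m\le C\zeta,\qquad e_k\le C\zeta^2\quad(k<m).
\]
Let $\beta(\theta)=E_{\theta,m}g$, so that $\beta'(\theta)=E_{\theta,m}\{(X-\theta)g\}$.

Take $\lambda=1/(2m)$ in (\ref{mix}), drop the terms in $g^2$, and integrate over $[\theta_1,\theta_2]\subset[-L/2,L/2]$. The function $W$ and its total variation are bounded by $2$. Integration by parts therefore bounds each term with $k<m$ in absolute value by $C\sup\sqrt{e_k}\le C\zeta$. For $k=m$ we have $W=1$. The right side is at most $2\ep L\le8\zeta$. Hence
\begin{equation}\label{increase}
\beta(\theta_2)-\beta(\theta_1)\le C\zeta\qquad(-L/2\le\theta_1\le\theta_2\le L/2).
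\end{equation}
Now $\int_{-L/2}^{L/2}\beta^2\le4a_m\le C\zeta$ and $1/L\le\zeta$. So each of $[-L/2,-L/4]$ and $[L/4,L/2]$ contains a point where $|\beta|\le C\zeta$. Comparing with these two points in (\ref{increase}) gives $|\beta|\le C\zeta$ on $[-1,1]$.

Fix an integer $j\ge2$. The $j$th Hermite polynomial has second moment $j!$, so differentiation under the integral gives $|\beta^{(j)}|\le(j!\,e_m)^{1/2}\le C_j$ on $[-1,1]$. The Taylor polynomial of $\beta$ at $0$ of degree $j-1$ is thus bounded by $C_j\zeta$ on $[-\zeta^{1/j},\zeta^{1/j}]$. Rescale this interval and use the equivalence of norms on polynomials of degree below $j$. We get $|\beta'(0)|\le C_j\zeta^{1-1/j}$.

The gain equals $-e_m(0)-2\beta'(0)$. For either definition of the price, therefore,
\[
c\zeta-\ep\le\Gamma(\ep)\le C_j\zeta^{1-1/j}.
\]
Since $j$ is arbitrary, the theorem follows. \hfill$\square$

\subsection*{Proof of Theorem \ref{main}}

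Take $\theta=0$. We write $\negl$ for a quantity that is $O(m^{-A})$ for every $A$. In part (a), all $\negl$ and $o(1)$ terms are deterministic and uniform in $n\ge2$ and $H_1,\ldots,H_m$.

The pilot ranks form a Bernoulli$(\alpha)$ subset of $\{1,\ldots,m\}$. The three deviations in (\ref{balance}) have scales at most of order $m^{0.55}$, $m^{0.55}$ and $m^{0.225}$. Chernoff's bound for the number of pilot ranks in an interval, with a union bound over intervals, gives $P(\mathcal E^c)=\negl$.

\medskip\noindent\textbf{Part (a).} Let $w$ be as in Theorem \ref{ladder}. We shall prove that
\begin{equation}\label{absorb}
D(F)\le\negl\cdot w .
\end{equation}
This suffices, because convexity of the loss and Theorem \ref{ladder} then give
\[
R(\hat\theta)-1\le(1-1/m)D(F)+D(G)/m\le e^{-2^K}+(\negl-cm^{-22})w
\]
with an absolute $c>0$. The last term is negative for large $m$.

\medskip\noindent\emph{Step 1. The pilot bounds the error of the median.}
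Let $S_1$ and $S_2$ be the sums of $\sgn(y_j)$ inside and outside the pilot. Let
\[
\mathcal F=\mathcal E\cap\{|S_1|\le m^{0.47},\ |S_2|\le m^{0.55}\}.
\]
The signs are independent and fair, so $P(\mathcal F^c)=\negl$ by Bernstein's inequality. The event $\mathcal F$ is independent of $(X,s)$.

Exactly $(m-S_1-S_2)/2$ observations are at most $0$. Hence $0$ and $M$ lie between two order statistics whose ranks differ by at most $|S_1+S_2|/2+2$. On $\mathcal F$ these ranks are $m/2+O(m^{0.55})$, while $I_{\mu\pm d^2}=m/2\pm(1+o(1))m^{0.6}$. Each block in the definition of $\Delta$ spans $(1+o(1))d/\alpha$ ranks and has length at most $\Delta$. Counting blocks, and using $d/\alpha=o(\sqrt m)$, we find that on $\mathcal F$
\begin{align*}
|M|&\le\Delta\Big\{(1+o(1))\frac\alpha d\Big(\frac{|S_1+S_2|}2+2\Big)+2\Big\}\\
&\le\sqrt{\hat v}\,\Big\{(1+o(1))\frac{|S_2|}{\sqrt m}+o(1)\Big\}.
\end{align*}
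Given the pilot indices and values, $S_2$ is a sum of at most $m$ independent fair signs. Thus, for large $m$,
\begin{equation}\label{pilot}
E(M^2\one_{\mathcal F}\mid\mbox{pilot},s)\le1.1\,\hat v .
\end{equation}
On $\mathcal E$, the endpoints of $[p_{i_0},p_{m'-i_0}]$ have ranks $\eta m/8+o(m)$ and $(1-\eta/8)m+o(m)$. This interval therefore contains $M$ and at least $K'=\lceil(1-\eta/2)m\rceil$ observations. On $\mathcal F$ it also contains $0$, so $|M|\le b$.

\medskip\noindent\emph{Step 2. Averaging over $s$.}
Condition on the pilot. Put $\chi=e^{-b/(ms)}$ and $\Psi(s)=\chi^2\hat v/(s^2+\hat v)^2$. Direct calculation gives
\[
\omega^2(1+\hat v)=\chi\omega+s^2(s^2-1)\Psi(s).
\]
Integration by parts against the density of $s$ gives
\[
E\{s^2(s^2-1)\Psi\}=E(s^3\Psi')/(\nu+2).
\]
Since $s\chi'\le1/e$, we have $s^3\Psi'\le2\omega/e$. As $1+2/(3e)<1.25$,
\begin{equation}\label{weights}
E\{\omega^2(1+\hat v)\}\le1.25\,E\omega .
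\end{equation}

\medskip\noindent\emph{Step 3. The bound $D(F)\le\negl$.}
Since $|F|\le m^3s$, the event $\mathcal F^c$ contributes $\negl$ to $D(F)$. Condition on everything except $X$, and work on $\mathcal F\cap\{b\le m^2s\}$, where $|M|\le m^2s$. Write $U=M-X$, $J=\one\{|U|\le m^3s\}$ and $s_0=m^{-5/2}$.

Suppose that $s\ge s_0$. Without the factor $J$, the conditional mean of $F^2+2XF$ is $\omega^2(1+M^2)-2\omega$. When $J=0$ we have $|X|\ge|U|/2\ge\sqrt m/2$. So including $J$ changes this mean by at most $8E[X^2\one\{|X|\ge\sqrt m/2\}]=\negl$.

Suppose that $s<s_0$. Then $M^2\le1/m$. Since $E(U\mid|U|)=|U|\tanh(M|U|)$, we have $M\,E(UJ)\le M^2E(U^2J)$. The conditional mean is
\[
(\omega^2-2\omega)E(U^2J)+2\omega M\,E(UJ)\le\omega(2M^2-1)E(U^2J)\le0 .
\]

If $b>m^2s$, then $F=0$ and $\omega\le e^{-m}$. Combining these cases,
\[
D(F)\le E\{\omega^2(1+M^2\one_{\mathcal F})\}-2E\omega+2E[\omega\one\{s<s_0\}]+\negl .
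\]
Given the pilot, $\omega$ is nondecreasing in $s$. Hence $E[\omega\one\{s<s_0\}]\le P(s<s_0)E\omega$. Also $P(s<s_0)\to0$ uniformly in $\nu$, because $s>0$ and $s\to1$ in probability as $\nu\to\infty$. By (\ref{pilot}) and (\ref{weights}),
\begin{equation}\label{absolute}
D(F)\le\{1.375-2+o(1)\}E\omega+\negl\le\negl .
\end{equation}

\medskip\noindent\emph{Step 4. Proof of (\ref{absorb}).}
Let $Q_k(x,\rho)=P\{N(x,\rho)\ge k\}$ and $N=N(0,3m^4)$. Then
\[
w\ge q_K(4m^4)\ge P(|X|\le1)P(N\ge K)\ge\tfrac12P(N\ge K).
\]
If $P(N\ge K)\ge1/2$, then (\ref{absorb}) follows from (\ref{absolute}). Assume the contrary.

Let $k_0<K$ be the largest integer with $P(N\ge k_0)\ge1/2$. Chebyshev's inequality gives $EN\le k_0+\sqrt m$. A sum of independent Bernoulli variables has a log-concave mass function, and hence a log-concave tail (Keilson and Gerber, 1971). With $l=K'-K\ge\eta m/3$, Hoeffding's inequality gives
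\begin{equation}\label{ratio}
P(N\ge K')\le P(N\ge K)\frac{P(N\ge k_0+l)}{P(N\ge k_0)}\le4e^{-2(l-\sqrt m)^2/m}\,w .
\end{equation}

By Step 1, $F\ne0$ implies $N(X,2m^3s)\ge K'$. Therefore
\[
D(F)\le2m^6E\{(1+s^2)(1+X^2)Q_{K'}(X,2m^3s)\}.
\]
We split this expectation into three regions, using $Q_{K'}\le Q_K$ in the last two.
\begin{itemize}
\item The region $|X|\le m$, $s\le m$ contributes at most $(1+m^2)^2P(N\ge K')$. This is at most $\negl\cdot w$ by (\ref{ratio}).
\item By (\ref{tail}), the region $|X|\le m$, $s>m$ contributes at most $\negl\cdot Eq_K(4m^3s)\le\negl\cdot w$.
\item For $|x|>m$, let $x'=x-\sgn(x)$. Then $(1+x^2)\phi(x)\le\negl\cdot\phi(x')$ and $Q_K(x,\rho)\le Q_K(x',\rho+1)$. So the region $|X|>m$ contributes at most $\negl\cdot E\{(1+s^2)q_K(2m^3s+1)\}\le\negl\cdot w$.
\end{itemize}
This proves (\ref{absorb}) and part (a).

\medskip\noindent\textbf{Part (b).} We return to the original units. Bounds may now depend on $\sigma$, $H$ and $\eta$, but are uniform in $n\ge4$. Put $v=1/\{4mh(0)^2\}$. Then $V=\tau^2v/(\tau^2+v)\ge c\tau^2/m$, because $\tau\le\sigma$.

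Let $M_1=M\one\{|M|\le1\}$. The sample median satisfies $M/\sqrt v\to N(0,1)$ in distribution. Since $|H(x)-1/2|\ge c|x|$ on $[-1,1]$, Hoeffding's inequality gives $P(|M_1|>x)\le Ce^{-cmx^2}$. Hence $EM_1^2/v\to1$. By independence of $X$ and $M_1$, both conclusions of (b) hold for
\[
\delta^*=X+\omega^*(M_1-X),\qquad\omega^*=\tau^2/(\tau^2+v).
\]
It remains to show that $E(\hat\theta-\delta^*)^2=o(V)$.

We have $EG^2\le\tau^2$, and (\ref{absolute}) gives $EF^2\le C\tau^2$. So $(G-\bar F)/m$ has second moment $o(V)$. By Jensen's inequality, it is enough to compare $F$ with $\omega^*(M_1-X)$. We do so through $\omega_1=s^2/(s^2+v)$.

There are a constant $B$ and a sequence $\epsilon_m\to0$ for which
\[
\mathcal G=\mathcal E\cap\{|M|\le1,\ b\le B,\ |\hat v/v-1|\le\epsilon_m\}
\]
has $P(\mathcal G^c)=\negl$. For $M$ and $b$ this follows from Hoeffding's inequality. For $\hat v$, write the ordered $y_j$ as $H^{-1}$ of uniform order statistics. Outside an event of probability $\negl$, all uniform spacings over at least $m^{0.35}/2$ ranks are within a factor $1\pm m^{-0.1}$ of their means, and the uniform order statistics used in $\Delta$ are within $m^{-0.3}$ of $1/2$. There the difference quotients of $H^{-1}$ are $(1+o(1))/h(0)$. Thus $\Delta=(1+o(1))d/\{\alpha mh(0)\}$, as required.

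The event $\mathcal G$ is independent of $(X,s)$. Since $|F|\le m^3s$ and $\omega_1^2\le s^2/v$, the contribution of $\mathcal G^c$ to $E\{F-\omega_1(M_1-X)\}^2$ is $\negl\cdot\tau^2=o(V)$.

On $\mathcal G$, for large $m$, we have $s^2/(s^2+\hat v)\le2\omega_1$ and
\[
\Big|\frac{s^2}{s^2+\hat v}-\omega_1\Big|\le\epsilon_m\frac{s\sqrt v}{s^2+v}.
\]
The product of $\chi$ and the indicator in $F$ differs from $1$ by at most $2B/(ms)+|M-X|/(m^3s)$. As $1/m=o(\sqrt v)$, it follows that on $\mathcal G$
\[
|F-\omega_1(M_1-X)|\le o(1)\,\frac{s\sqrt v}{s^2+v}\,(1+|X|)\,|M_1-X| .
\]
For $\nu\ge3$ we have $Es^{-2}\le5/\tau^2$, and so
\[
E\frac{s^2}{(s^2+v)^2}\le\min\Big(\frac5{\tau^2},\frac{\tau^2}{v^2}\Big)\le\frac{C\tau^2}{(\tau^2+v)^2}.
\]
Also $E\{(1+|X|)^2(M_1-X)^2\}\le C(\tau^2+v)$. By independence, the contribution of $\mathcal G$ is $o(V)$.

Finally, put $u=s^2/\tau^2$ and $a=v/\tau^2$. Direct calculation gives
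\[
E\{(\omega_1-\omega^*)^2(M_1-X)^2\}=(1+o(1))\,V\,E\frac{a(u-1)^2}{(u+a)^2}.
\]
The last integrand is at most $(u-1)^2/(4u)$. The mean of this bound is finite for $\nu\ge3$ and tends to $0$ as $\nu\to\infty$. For fixed $\nu$ we have $a\to0$, and dominated convergence applies. The expectation therefore tends to $0$ along every sequence $n_m\ge4$. This proves (b).

\medskip\noindent\textbf{Part (c).} We may take $\sigma=1$, so that $\tau\le1$, and $\eta_m\ge0$. Put
\[
\ep_m=\exp\{-2^{(1-\eta_m)m}\},\qquad L_m=4\ep_m^{-1/2},\qquad\varrho_m=\eta_m+2m^{-1/4}.
\]
Choose an infinite set $\mathcal M$ of sample sizes with $\sum_{m\in\mathcal M}\varrho_m\le1/4$. Let $H$ give weight $2\varrho_m$ to $N(0,4L_m^2)$ for each $m\in\mathcal M$, and the remaining weight to $N(0,1)$. Then $H$ is symmetric and regular.

For $m\in\mathcal M$, $H$ has mass at least $\varrho_m$ outside $[-L_m,L_m]$. We may thus write
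\[
H=(1-\varrho_m)H'+\varrho_m(H_++H_-)/2,
\]
where $H'$ is a distribution and $H_\pm$ are as in Lemma \ref{chain}, after division by $\tau$. With probability tending to one, the number $k$ of observations drawn from $H'$ is at most $(1-\eta_m)m-m^{3/4}$. For all such $k$,
\[
z_k\le\exp\{-2^{m^{3/4}-2}\}.
\]
Lemma \ref{chain}, applied to $H'$, shows that $e_k(0)\to0$ uniformly over these $k$. Hence $(\delta_m-X)/\tau\to0$ in probability along $\mathcal M$. It follows that $\delta_m/\tau\to N(0,1)$ in distribution along $\mathcal M$, and Fatou's lemma gives $\limsup_mR(\delta_m)\ge1$. If $n_m/m$ is bounded, $V/\tau^2$ is bounded away from $1$, so (b) fails for $\delta_m$. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T. B., Kline, P. and Sun, L. (2024). Adapting to misspecification. arXiv:2305.14265.

Bhattacharya, C. G. (1980). Estimation of a common mean and recovery of interblock information. \emph{Ann. Statist.} 8, 205--211.

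Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}, 511--528. Academic Press.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.

Brown, L. D. and Cohen, A. (1974). Point and confidence estimation of a common mean and recovery of interblock information. \emph{Ann. Statist.} 2, 963--976.

Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

Cohen, A. (1976). Combining estimates of location. \emph{J. Amer. Statist. Assoc.} 71, 172--175.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. \emph{J. Amer. Statist. Assoc.} 66, 807--815.

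Graybill, F. A. and Deal, R. B. (1959). Combining unbiased estimators. \emph{Biometrics} 15, 543--550.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp.}, 13--22.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. \emph{Ann. Math. Statist.} 23, 396--407.

Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Keilson, J. and Gerber, H. (1971). Some results for discrete unimodality. \emph{J. Amer. Statist. Assoc.} 66, 386--389.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. \emph{Biometrika} 110, 1041--1054.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.

Qin, J. (2000). Combining parametric and empirical likelihoods. \emph{Biometrika} 87, 484--490.

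Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.} 10, 1228--1248.

Wang, H.-H., Wu, Y., Fu, Y. and Wang, X. (2012). Data fusion using robust empirical likelihood inference. arXiv:1210.0773.
\par}

\end{document}
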